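\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}

\begin{document}

\title{\bf Sharp Relaxed Representer Theorems for Sums of Real Positive Definite Admissible Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Admissible kernels generate reproducing kernel Banach spaces with group lasso norms in which the linear representer theorem holds. We determine how much of this theorem survives when $r$ real, symmetric, positive definite admissible kernels are added. For $m$ sampling points, the best universal constant in the relaxed representer theorem is exactly $2m-1$ when $r=2$. For each fixed $r\ge3$ it grows exponentially in $m$, with a base that is at most $\sqrt r$ and is asymptotic to $\sqrt r$ as $r\to\infty$. For $r\ge m$ it is $m^{m/2}e^{o(m)}$. For each $r$, one $r$-tuple of continuous kernels on the line is extremal for all $m$ and all positive coefficients. For complex Hermitian kernels no finite constant exists, even with two summands and two points.

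\medskip
\noindent{\bf Keywords:} reproducing kernel Banach spaces, group lasso, admissible kernels, Lebesgue constants, the relaxed representer theorem
\end{abstract}

\section{Introduction}

Sparse multi-task learning with a kernel leads to problems of the form
\begin{equation}\label{scheme}
\inf_{f\in\mathcal B_{\bf K}}\ L(f(\x),\y)+\lambda\|f\|_{\mathcal B_{\bf K}}.
\end{equation}
Here $\mathcal B_{\bf K}$ is a reproducing kernel Banach space (RKBS) of kernel expansions, normed by a group lasso norm of the coefficients. The linear representer theorem says that expansions centered at the $m$ sampling points suffice. It holds exactly when the Lebesgue constants of the kernel are at most $1$, which is the main requirement on an \emph{admissible} kernel. If they are at most $\beta_m$, a relaxed theorem holds with the loss of a factor $\beta_m$ in the norm. The earlier work closest to ours is the following.
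\begin{enumerate}
\item Song, Zhang and Hickernell \cite{SZH} introduced admissibility and its relaxation. They showed that the exponential and Brownian bridge kernels are admissible, and asked for more kernels of either kind.
\item The theory was extended to multi-task learning in \cite{LSZ}, to group lasso norms by Chen, Zhang and Zhang \cite{CZZ}, and to $\ell^p$ coefficient quasi-norms in \cite{WSZ}.
\item In \cite[Section 5]{CZZ}, new admissible kernels are sought by addition. Positive combinations of $\min\{x,y\}-txy$ and $1-|x-y|$ on $(0,1)$ are stated there to be admissible for $-1\le t\le1$.
\item Lebesgue constants of Sobolev kernels at quasi-uniform points are estimated in \cite{DS,HNW}. These estimates do not cover arbitrary sampling points.
\end{enumerate}

Addition is the usual way to combine kernels, so it is natural to ask how far the third item extends. The related class of inverse $M$-matrices is known not to be closed under addition \cite{J}, but we know of no estimate of the resulting loss. It is not even evident that the loss is bounded independently of the summands.

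The purpose of this paper is to find this loss. Let $\Lambda(m,r)$ be the supremum of the Lebesgue constants, at $m$ points, of positive combinations of $r$ real, symmetric, positive definite admissible kernels. We prove that
\[
\Lambda(m,2)=2m-1,\qquad F_{m+3}-2\le\Lambda(m,3)\le\sqrt{em}\;3^{m/2},
\]
where $F_j$ are the Fibonacci numbers. With an absolute constant $C$, we also prove that
\[
(1-Cr^{-1/10})\sqrt r\le\liminf_{m\to\infty}\Lambda(m,r)^{1/m}\le\limsup_{m\to\infty}\Lambda(m,r)^{1/m}\le\sqrt r,
\]
and that $\Lambda(m,r)=m^{m/2}\exp(O(m^{9/10}))$ for $r\ge m$.

After the preliminaries in Section 2, we reduce $\Lambda(m,r)$ to a finite problem on integer matrices in Section 3, where we also construct extremal kernels. Section 4 treats two summands. It also shows that the combinations in the third item are admissible only for $t\ge1/2$, so that statement needs correction. Section 5 treats three or more summands. Its main step is a construction of ill-conditioned $\{0,\pm1\}$-matrices that meets Hadamard's bound up to a subexponential factor. Section 6 gives the resulting representer theorem for all group lasso norms, and shows that it has no complex analogue.

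\section{Preliminaries and Notations}

Until Proposition \ref{complex}, scalar kernels are real, symmetric and positive semidefinite. We write $e_j$ for the coordinate vectors. For distinct points $\x=(x_1,\dots,x_m)$ of a set $X$, put $K[\x]=[K(x_j,x_k)]_{j,k}$ and $K_\x(z)=(K(z,x_j))_j$.

\subsection{Admissible kernels and Lebesgue constants}

When the matrices $K[\x]$ are invertible, we call $w=K[\x]^{-1}K_\x(z)$ the \emph{weight vector} at $z$, and we set
\[
\beta_m(K):=\sup\bigl\{\|K[\x]^{-1}K_\x(z)\|_1:\ x_1,\dots,x_m\in X\text{ distinct},\ z\in X\bigr\}.
\]
The interpolant of data $\y\in\R^m$ from the span of the $K(x_j,\cdot)$ has the value $w^T\y$ at $z$. It is the unique interpolant of least norm in the reproducing kernel Hilbert space of $K$, and its squared norm there is $\y^TK[\x]^{-1}\y$.

\begin{Def}[\cite{SZH,CZZ}]
A kernel $K$ is \textbf{admissible} if
\begin{itemize}
\item[\rm(A1)] $K[\x]$ is invertible for all distinct points $\x$;
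\item[\rm(A2)] $K$ is bounded;
\item[\rm(A3)] $\sum_jc_jK(x_j,\cdot)=0$, with distinct $x_j$ and $c\in\ell^1$, implies $c=0$;
\item[\rm(A4)] $\beta_m(K)\le1$ for all $m$.
\end{itemize}
\end{Def}

Positive multiples of admissible kernels are admissible. Our examples come from the familiar truncation argument for Dirichlet forms.

\begin{Lem}\label{trunc}
Let $H$ be a real reproducing kernel Hilbert space with a bounded kernel $K$, in which all finite data can be interpolated. Suppose that for every $f\in H$ the function $Tf=\max\{-1,\min\{f,1\}\}$ belongs to $H$ and $\|Tf\|\le\|f\|$. Then $K$ is admissible.
\end{Lem}
\begin{proof}
Conditions (A1) and (A2) are immediate. If $f$ is the least norm interpolant of data in $[-1,1]$, then so is $Tf$. Hence $f=Tf$, which gives (A4). If $\sum_jc_jK(x_j,\cdot)=0$, evaluation at $\x=(x_1,\dots,x_m)$ gives
\[
(c_1,\dots,c_m)^T=-\sum_{j>m}c_jK[\x]^{-1}K_\x(x_j).
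\]
Thus $\sum_{j\le m}|c_j|\le\sum_{j>m}|c_j|$, and (A3) follows on letting $m\to\infty$.
\end{proof}

\subsection{Some facts on matrices}

We call the vectors $e_j$ and $e_j\pm e_k$, $j\ne k$, \emph{elementary}. A subspace is the orthogonal complement of a set of elementary vectors if and only if it has a basis of $\{0,\pm1\}$-vectors with disjoint supports. Indeed, equations $u_j=\pm u_k$ and $u_j=0$ split the coordinates into connected groups. On each group they either force $u$ to vanish, or determine all coordinates, up to prescribed signs, from any one of them. The converse is clear.

\begin{Lem}\label{dominant}
If $K$ is admissible and $Y$ is finite, then $K[Y]^{-1}$ is a positive combination of matrices $vv^T$ with $v$ elementary.
\end{Lem}
\begin{proof}
Put $Q=K[Y]^{-1}$. The weight vector at the $j$th point of $Y$, with respect to the other points, is $(-Q_{jk}/Q_{jj})_{k\ne j}$. So (A4) gives $\sum_{k\ne j}|Q_{jk}|\le Q_{jj}$. With $v_{jk}=e_j+\operatorname{sgn}(Q_{jk})e_k$, we have
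\[
Q=\sum_{j<k}|Q_{jk}|\,v_{jk}v_{jk}^T+\sum_j\Bigl(Q_{jj}-\sum_{k\ne j}|Q_{jk}|\Bigr)e_je_j^T.\qedhere
\]
\end{proof}

The next identity goes back to Jacobi. It follows from Cramer's rule and the Cauchy--Binet formula; see \cite{BT}. Its use with diagonally dominant matrices is due to Forsgren \cite{F}.

\begin{Lem}\label{jacobi}
Let $M$ be a real matrix of full column rank and $D$ a positive diagonal matrix. The minimizer of $(M\xi-g)^TD(M\xi-g)$ is the convex combination
\[
\xi=\sum_F\theta_FM_F^{-1}g_F,\qquad \theta_F=\frac{\det(D_F)\det(M_F)^2}{\det(M^TDM)},
\]
where $F$ runs over the sets of rows for which $M_F$ is square and invertible.
\end{Lem}

\section{Construction of Extremal Kernels}

\begin{Def}
A $\{0,\pm1\}$-matrix is \textbf{$r$-layered} if its rows can be divided into $r$ classes, possibly empty, so that rows in the same class have disjoint supports. Let $\mathcal L(m,r)$ be the set of $r$-layered $m\times(m+1)$ matrices $B=[\,b\mid A\,]$ with $A$ invertible, and put
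\[
\Gamma(m,r):=\max_{B\in\mathcal L(m,r)}\|A^{-1}b\|_1 .
\]
The columns of $B$ are numbered $0,\dots,m$.
\end{Def}

We shall show that $\Lambda=\Gamma$. Taking $A=I$ and $b=e_1$ shows that $\Gamma\ge1$.

\subsection{Reduction to layered matrices}

\begin{Prop}\label{upper}
If $K_1,\dots,K_r$ are admissible on $X$, then $\beta_m(K_1+\dots+K_r)\le\Gamma(m,r)$.
\end{Prop}
\begin{proof}
Put $K=\sum_iK_i$. At a sampling point the weight vector has norm $1$. So let $Y=(x_0,x_1,\dots,x_m)$ consist of distinct points, and let $w$ be the weight vector at $x_0$. For $u=(u_1,\dots,u_r)\in(\R^Y)^r$, put $Su=(\sum_iu_i(x_j))_{j=1}^m$. Consider the problem
\begin{equation}\label{split}
\text{minimize }\ \sum_iu_i^TK_i[Y]^{-1}u_i\quad\text{subject to }\ Su=\y .
\end{equation}
By Lagrange multipliers, its solution is $u_i=\sum_{j=1}^mc_jK_i(x_j,\cdot)|_Y$ with $K[\x]c=\y$. In particular $\sum_iu_i(x_0)=w^T\y$.

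By Lemma \ref{dominant}, the objective in \eqref{split} is a positive combination of squares of functionals $u\mapsto v^Tu_i$ with $v$ elementary. These functionals have no common zero other than $0$. Write $u$ as a particular solution of $Su=\y$ plus an element of $\ker S$, and apply Lemma \ref{jacobi} on $\ker S$. The solution of \eqref{split} becomes a convex combination $\sum_F\theta_Fu^F(\y)$, with $\theta_F$ independent of $\y$. Here $F$ runs over the sets of these functionals that restrict to a basis of $(\ker S)^*$, and $u^F(\y)$ is the unique solution of $Su=\y$ annihilated by $F$.

The common kernel of $F$ is a product $V_1\times\dots\times V_r$, which $S$ maps bijectively onto $\R^m$. Each $V_i$ has a basis of $\{0,\pm1\}$-vectors with disjoint supports. Together these bases therefore form the rows of a matrix $[\,b_F\mid A_F\,]\in\mathcal L(m,r)$. The coordinates $\gamma$ of $u^F(\y)$ in these bases satisfy $A_F^T\gamma=\y$, so
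\[
\sum_iu_i^F(\y)(x_0)=b_F^T\gamma=(A_F^{-1}b_F)^T\y .
\]
As $\y$ is arbitrary, $w=\sum_F\theta_FA_F^{-1}b_F$. Hence $\|w\|_1\le\Gamma(m,r)$.
\end{proof}

\subsection{Kernels that attain the bound}

\begin{Prop}\label{extremal}
For each $r$ there are continuous admissible kernels $K_1,\dots,K_r$ on $\R$ such that $\beta_m(\sum_iC_iK_i)\ge\Gamma(m,r)$ for all $m$ and all $C_1,\dots,C_r>0$.
\end{Prop}
\begin{proof}
Fix a division into classes for each matrix in $\bigcup_m\mathcal L(m,r)$. List these matrices as $B_1,B_2,\dots$, with each one appearing infinitely often. Choose disjoint finite sets $Y_k\subset\R$, indexed by the columns of $B_k$, so that each point of $Y_k$ is at distance at least $k$ from every other point of $\bigcup_lY_l$. Let $V_{i,k}$ be the span of the rows of $B_k$ in class $i$. It is the orthogonal complement of a finite set $E_{i,k}$ of elementary vectors, which we choose to depend only on $i$ and the matrix $B_k$. Define
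\[
\|f\|_i^2=\int_\R(f'^2+f^2)+\sum_{k\ge1}k\sum_{v\in E_{i,k}}\bigl(v^Tf|_{Y_k}\bigr)^2 .
\]

The functions $f\in H^1(\R)$ with $\|f\|_i<\infty$ form a Hilbert space, which contains all compactly supported $H^1$ functions. We have $|f(x)|^2\le\|f\|_i^2$ and $|f(x)-f(y)|^2\le|x-y|\,\|f\|_i^2$. So the space has a bounded continuous reproducing kernel $K_i$. The truncation $T$ is odd and $1$-Lipschitz, so it increases none of the terms of the norm. By Lemma \ref{trunc}, $K_i$ is admissible.

Since $u^TK_i[Y_k]^{-1}u$ is the least squared norm of an extension of $u$, we have
\[
K_i[Y_k]^{-1}=P_{i,k}+k\sum_{v\in E_{i,k}}vv^T,\qquad 2\tanh(k/2)\,I\preceq P_{i,k}\preceq2\coth(k/2)\,I .
\]
For the lower bound, keep only the integrals over the intervals of length $k$ centered at the points of $Y_k$, and minimize with free endpoint values. For the upper bound, minimize over the functions that vanish outside these intervals. Such functions vanish on every other $Y_l$.

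Fix $B=[\,b\mid A\,]\in\mathcal L(m,r)$, and let $k\to\infty$ through the indices with $B_k=B$. Then $K_i[Y_k]$ tends to one half of the orthogonal projection onto the span of the rows in class $i$. These rows are orthogonal. Hence $\sum_iC_iK_i[Y_k]\to B^TDB$ for a positive diagonal matrix $D$. The weight vector at the point of index $0$ therefore tends to $(A^TDA)^{-1}A^TDb=A^{-1}b$.
\end{proof}

A homeomorphism carries these kernels to any open interval. We summarize the section as follows.

\begin{Thm}\label{formula}
For all $m,r\ge1$ we have $\Lambda(m,r)=\Gamma(m,r)$. The kernels of Proposition \ref{extremal} satisfy $\beta_m(\sum_iC_iK_i)=\Lambda(m,r)$ for all $m$ and all positive $C_i$.
\end{Thm}

\section{Sums with at Most Linear Growth}

\subsection{Two arbitrary summands}

A $2$-layered matrix is an incidence matrix of a signed graph. The bound $|\nu_j|\le2$ below is a known property of the circuits of such graphs (see \cite{Z}); we include its short proof.

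\begin{Thm}\label{two}
For every $m\ge1$, $\Lambda(m,2)=2m-1$.
\end{Thm}
\begin{proof}
Let $B=[\,b\mid A\,]\in\mathcal L(m,2)$ and $w=A^{-1}b$. The null space of $B$ is spanned by $(1,-w)$. Let $\nu$ be a generator of its integer points. Take $|\nu_j|$ copies of column $j$, each multiplied by $\operatorname{sgn}\nu_j$. These copies sum to zero, and by the choice of $\nu$ no nonempty proper subfamily does.

In each row, match the entries $+1$ of the copies with the entries $-1$. A copy has at most two nonzero entries, so the matching links the copies into paths and cycles. Each of these sums to zero. Hence there is only one, and we traverse it.

A column with fewer than two nonzero entries can occur only at an end, so it occurs at most twice. Suppose that a column with two nonzero entries occurs three times. Then two of its copies are entered through the same row. The stretch that begins with the first of them and stops just before the second sums to zero, which is impossible. Thus $|\nu_j|\le2$ for all $j$.

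If $|\nu_0|=2$, then $\|w\|_1\le m$. If $b=0$, then $w=0$. In the remaining case $|\nu_0|=1$ and some row has a nonzero entry in column $0$. Reading this row of $B\nu=0$ modulo $2$ shows that another $\nu_j$ is odd. Therefore $\|w\|_1\le2m-1$.

Equality is clear for $m=1$. For $m\ge2$, take the rows
\[
e_0-e_1,\quad e_0+e_1+e_2,\quad e_2+e_3,\quad e_3+e_4,\quad\dots,\quad e_{m-1}+e_m ,
\]
of which only the first two are used when $m=2$. Assign them alternately to the two classes. The null vector is $(1,1,-2,2,-2,\dots)$, so $\|w\|_1=2m-1$.
\end{proof}

\subsection{The known kernels on an interval}

Following \cite{CZZ}, put $K_t(x,y)=\min\{x,y\}-txy$ and $K_w(x,y)=1-|x-y|$ on $(0,1)$. The next result corrects the range of $t$ in \cite[Proposition 5.3]{CZZ}.

\begin{Prop}\label{range}
Let $C_1,C_2>0$ and $-1\le t\le1$. Then $K=C_1K_t+C_2K_w$ satisfies {\rm(A4)} if and only if $t\ge1/2$.
\end{Prop}
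\begin{proof}
Put $a=1+C_1/C_2$ and $b=(C_1t+C_2)/(C_1(1-t)+C_2)$. Then $b>-1$, and $b\ge1$ exactly when $t\ge1/2$. Direct substitution shows that each $f=K(y,\cdot)$, extended continuously to $[0,1]$, satisfies
\[
f'(0)=af(0)+f(1),\qquad -f'(1)=f(0)+bf(1).
\]
An interpolant $f$ at $x_1<\dots<x_m$ satisfies the same conditions and is piecewise linear with knots $x_j$. With $h=1-x_m$, it follows that
\[
f(x_1)=(1+ax_1)f(0)+x_1f(1),\qquad f(x_m)=hf(0)+(1+bh)f(1).
\]
If $b\ge1$, these equations give $\max\{|f(0)|,|f(1)|\}\le\max\{|f(x_1)|,|f(x_m)|\}$. Thus $\|f\|_\infty\le\max_j|f(x_j)|$, which is (A4).

If $b<1$, take $m=2$, $x_2=1/2$ and the data $(-1,1)$. As $x_1\to0$ we get $f(1)\to3/(2+b)>1$, so (A4) fails at points near $1$.
\end{proof}

In particular, the admissible kernels $\min\{x,y\}$ and $K_w$ have a sum that is not admissible. Nevertheless, sums of the known examples have at most linear growth, whatever the number of summands. The next proposition covers all positive combinations of $K_t$ with $0\le t\le1$, of $K_w=\min\{x,y\}+(1-\max\{x,y\})$, and of $e^{-c|x-y|}$ with $c>0$.

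\begin{Prop}\label{interval}
Let $K(x,y)=\sum_{i=1}^ra_i(\min\{x,y\})\,b_i(\max\{x,y\})$ satisfy {\rm(A1)} on a subset of $\R$, where the $a_i\ge0$ are nondecreasing and the $b_i\ge0$ are nonincreasing. Then every weight has modulus at most $1$, and so $\beta_m(K)\le m$.
\end{Prop}
\begin{proof}
Let $Y$ consist of the sampling points and one further point $z$. On $Y$, each $a_i$ is a nonnegative combination of indicators of final segments, and each $b_i$ is one of initial segments. Hence $K[Y]=B^TDB$, where $D$ is positive diagonal and the rows of $B$ are indicators of intervals. Such a matrix $B$ has all its minors in $\{0,\pm1\}$ \cite[Chapter 19]{S}.

Write $B=[\,b\mid A\,]$, where $b$ is the column of $z$. The weight vector $(A^TDA)^{-1}A^TDb$ is a convex combination of the vectors $A_F^{-1}b_F$, by Lemma \ref{jacobi}. By Cramer's rule, these vectors have entries in $\{0,\pm1\}$.
\end{proof}

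\section{Sums of Three or More Kernels}

\subsection{Exponential growth}

\begin{Thm}\label{three}
For all $m,r\ge1$,
\[
\Lambda(m,r)\le\sqrt{em}\;\min\{r,m\}^{m/2}.
\]
If $r\ge3$, then $\Lambda(m,r)\ge F_{m+3}-2$, where $F_1=F_2=1$ and $F_{j+2}=F_{j+1}+F_j$.
\end{Thm}
\begin{proof}
Let $B=[\,b\mid A\,]\in\mathcal L(m,r)$, $w=A^{-1}b$ and $s=\min\{r,m\}$. Each column has at most $s$ nonzero entries, so the squared lengths of the $m$ rows sum to at most $s(m+1)$. We have $BB^T=A(I+ww^T)A^T$ and $|\det A|\ge1$. Hadamard's inequality and the arithmetic-geometric mean inequality give
\[
1+\|w\|_2^2=\frac{\det BB^T}{(\det A)^2}\le\Bigl(\frac{s(m+1)}m\Bigr)^m\le e\,s^m .
\]
The upper bound follows from $\|w\|_1\le\sqrt m\,\|w\|_2$.

For the lower bound, let row $1$ be $e_0-e_1$, and let row $j$ be $e_{j-2}+e_{j-1}-e_j$ for $2\le j\le m$. Classify the rows by $j$ modulo $3$. The null vector is $(F_1,\dots,F_{m+1})$, and $F_2+\dots+F_{m+1}=F_{m+3}-2$.
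\end{proof}

\subsection{Sharpness for many summands}

We need $\{0,\pm1\}$-matrices whose inverses are as large as possible. Alon and V\~u \cite{AV}, building on H\aa stad \cite{H}, constructed $\pm1$-matrices of order $N$ with inverse entries of size $N^{N/2}2^{-O(N)}$. An exponential loss is unavoidable for $\pm1$-matrices, whose determinants are divisible by $2^{N-1}$. It would cost us a constant factor in the base $\sqrt r$. We remove it by allowing zeros. The rank estimate in the proof is the standard argument of Odlyzko \cite{O}. Surjectivity of random integer matrices is studied in depth in \cite{NW}.

We use two published facts. If $n-1$ is an odd prime, there is a matrix $H$ of order $n$, with zero diagonal and entries $\pm1$ elsewhere, such that $HH^T=(n-1)I$ \cite{P}. For large $x$, the interval $[x-x^{0.525},x]$ contains a prime \cite{BHP}.

\begin{Lem}\label{anti}
There is an absolute constant $C_0$ such that, for every $N\ge1$, some invertible $\{0,\pm1\}$-matrix of order $N$ has an inverse with an entry of modulus at least $N^{N/2}\exp(-C_0N^{9/10})$.
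\end{Lem}
\begin{proof}
For bounded $N$ the identity matrix will do, so let $N$ be large. Choose $n\in[N-3N^{8/9},N-N^{8/9}]$ with $n-1$ prime, and take $H$ as above.

\emph{Step 1: a matrix of large volume that maps onto $\Z^n$.} Put $\alpha=n^{-2/3}$ and $k=\lceil n^{7/8}\rceil$. Form $G$ by replacing each entry of $H$ by zero, independently and with probability $\alpha$. By Chernoff's bound, with probability tending to $1$ no row or column loses more than $2n^{1/3}$ entries. Then $\|G-H\|_{2\to2}\le2n^{1/3}$, so all singular values of $G$ are at least $\sqrt{n-1}-2n^{1/3}$. Together with Hadamard's inequality, this gives
\begin{equation}\label{det}
n^{n/2}\exp(-O(n^{5/6}))\le|\det G|\le n^{n/2}.
\end{equation}

Fix a prime $\rho$. On a subspace of $\mathbb F_\rho^n$ of codimension at least $k$, some $k$ coordinates are determined by the others. An off-diagonal entry of $G$ takes a prescribed residue with probability at most $1-\alpha$. So a given row lies in that subspace with probability at most $(1-\alpha)^{k-1}$.

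If $G$ has rank at most $n-k$ modulo $\rho$, then some $k$ rows each lie in the span of their predecessors, and these spans have codimension at least $k$. Exposing the rows in order bounds the probability of this event by $2^n(1-\alpha)^{k(k-1)}$. Since $\alpha k^2\ge n^{13/12}$, the sum of these probabilities over $\rho\le n^{n/2}$ tends to $0$. Under \eqref{det}, larger primes do not divide $\det G$. We can therefore fix $G$ satisfying \eqref{det} and having corank less than $k$ modulo every prime.

By the Smith normal form, $\Z^n/G\Z^n$ is generated by $k$ vectors. Reducing them modulo the columns of $G$, we may assume that their entries have modulus at most $n$. Expand each in binary as $\sum_s2^sd_s$ with $d_s\in\{0,\pm1\}^n$, and append all the $d_s$ to $G$ as columns. We obtain an $n\times n'$ matrix $M$ with entries in $\{0,\pm1\}$ such that
\[
n'=n+u,\qquad 1\le u=O(k\log n),\qquad M\Z^{n'}=\Z^n .
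\]

\emph{Step 2: completion to a unimodular matrix.} For $0\le i\le u$, let $V_i\subseteq\R^{n'}$ be spanned by the rows of $M$ and by $e_{n+1},\dots,e_{n+i}$. Put $L_i=V_i\cap\Z^{n'}$. As $G$ is invertible, $\dim V_i=n+i$. As $M$ has an integer right inverse, its rows generate $L_0$. Rounding the coefficients of the spanning vectors shows that every point of $V_i$ is within $n'/2$ of $L_i$ in the maximum norm.

For $1\le i\le u$, choose $g_i\in L_i$ generating the infinite cyclic group $L_i/L_{i-1}$. Then $g_i\in\kappa^{-1}e_{n+i}+V_{i-1}$ for some integer $\kappa\ne0$. After subtracting an element of $L_{i-1}$, we may assume that $\|g_i\|_\infty\le n'$. Let $o_i$ be a unit vector in $V_i$ orthogonal to $V_{i-1}$, and choose $z_i\in L_i$ with $\|z_i-3n'^2o_i\|_\infty\le n'/2$. Define
\[
b_i=g_{i+1}+z_i\quad(1\le i<u),\qquad b_u=g_1 .
\]
By induction on $i$, the rows of $M$ together with $b_u,b_1,\dots,b_{i-1}$ generate $L_i$. Hence the square matrix $U$ obtained by appending the rows $b_1,\dots,b_u$ to $M$ has determinant $\pm1$. Its entries have modulus at most $5n'^2$.

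For $i<u$, the projection of $b_i$ onto $V_0^\perp$ differs from $3n'^2o_i$ by a vector of Euclidean length at most $\frac32n'^{3/2}$. The $o_i$ are orthonormal, and the matrix of these differences has norm at most $\frac32n'^2$. So the projections of $b_1,\dots,b_{u-1}$ span a parallelepiped of volume at least $1$. The first $n'-1$ rows of $U$ therefore span one of volume at least $(\det MM^T)^{1/2}\ge|\det G|$. By Cramer's rule and the Cauchy--Binet formula, this volume is the Euclidean length of the solution of $Uw=e_{n'}$. Thus
\begin{equation}\label{large}
\|w\|_\infty\ge|\det G|/\sqrt{n'} .
\end{equation}

\emph{Step 3: removal of the large entries.} Write a row $b_i$ as $\sum_{s=0}^h2^sd_s$, with $d_s\in\{0,\pm1\}^{n'}$ and $1\le h=O(\log n)$. Introduce $2h$ new unknowns and the $2h$ equations
\[
y_s'=y_s\quad(1\le s\le h),\qquad y_h=d_h^Tw,\qquad y_s=y_{s+1}+y'_{s+1}+d_s^Tw\quad(1\le s<h).
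\]
They determine the new unknowns from $w$, and they imply $b_i^Tw=y_1+y_1'+d_0^Tw$. Make this substitution in $Uw=e_{n'}$ for each $i$. The result is a uniquely solvable square system with coefficients in $\{0,\pm1\}$. Its right side is a coordinate vector, and its solution contains $w$.

The order of this system is $n+O(n^{7/8}\log^2n)\le N$, and we enlarge it to order $N$ by an identity block. Finally, $\frac n2\log n=\frac N2\log N-O(N^{8/9}\log N)$. So \eqref{det} and \eqref{large} prove the lemma.
\end{proof}

\begin{Thm}\label{many}
There is an absolute constant $C$ such that
\[
\Lambda(m,r)\ge
\begin{cases}
r^{m/2}\exp(-Cmr^{-1/10}-r),&2\le r\le m,\\[2pt]
m^{m/2}\exp(-Cm^{9/10}),&r\ge m .
\end{cases}
\]
\end{Thm}
\begin{proof}
Write $m=N_1+\dots+N_l$, and take matrices $A_j$ of order $N_j$ from Lemma \ref{anti}. After permuting rows and columns, the large entry $D_j$ of $A_j^{-1}$ lies in its last row and first column. Form $A$ from the block diagonal matrix with blocks $A_j$ by inserting, for each $j\ge2$, an entry $-1$ in the first row of block $j$ and the last column of block $j-1$. Let $b=e_1$. Solving block by block shows that the last entry of $A^{-1}b$ is $D_1\cdots D_l$.

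If $r\ge m$, use a single block and put each row in its own class. This gives the second bound.

If $2\le r\le m$, use $\lfloor m/(r-1)\rfloor$ blocks of order $r-1$ and, if necessary, one block of order $N_*<r-1$. Then $l\le4m/r$. For each $i\ge2$, the $i$th rows of the blocks form one class. The first rows form two more classes, according to the parity of $j$. Thus $[\,b\mid A\,]$ is $r$-layered, and
\[
\log\Lambda(m,r)\ge\frac m2\log(r-1)-\frac{N_*}2\log\frac{r-1}{N_*}-4C_0mr^{-1/10}.
\]
The second term, which is absent if there is no short block, has modulus at most $r$. Also $\frac m2\log\frac r{r-1}\le m/r$. This gives the first bound.
\end{proof}

Theorems \ref{three} and \ref{many} give the asymptotic statements in the introduction. They do not determine the exact exponential rate for a fixed $r\ge3$. For $r=3$, its base lies between $(1+\sqrt5)/2=1.618\ldots$ and $\sqrt3=1.732\ldots$.

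\subsection{Translation invariant summands}

The worst case remains exponential for nonnegative translation invariant summands. In the next statement the kernels depend on the number of points.

\begin{Prop}\label{stationary}
For every $k\ge1$ there are three continuous, nonnegative, translation invariant admissible kernels on $\R$ whose sum $K$ satisfies $\beta_{3k+1}(K)\ge2^k$.
\end{Prop}
\begin{proof}
For an integer $\rho\ge1$ and $\varepsilon,\eta>0$, give $H^1(\R)$ the squared norm
\[
\int_\R\bigl(\eta^2f'(x)^2+\varepsilon f(x)^2+(f(x+\rho)-f(x))^2\bigr)\,dx .
\]
Its reproducing kernel is $\phi(x-y)$, where
\[
\phi(x)=\frac1{2\pi}\int_\R\frac{e^{ix\xi}\,d\xi}{\eta^2\xi^2+\sigma(\xi)},\qquad \sigma(\xi)=\varepsilon+2-2\cos\rho\xi .
\]
It is admissible by Lemma \ref{trunc}. It is nonnegative because $\phi$ is the unique minimizer of $\|f\|^2-2f(0)$, and replacing $f$ by $|f|$ does not increase this quantity.

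For $x\in\Z$, periodization in $\xi$ produces a Riemann sum, and it gives
\[
\lim_{\eta\to0}\eta\,\phi(x)=\frac1{4\pi}\int_0^{2\pi}e^{ix\xi}\sigma(\xi)^{-1/2}\,d\xi .
\]
As $\varepsilon\to0$, the measure $\sigma^{-1/2}d\xi$ on the circle has mass tending to infinity. After normalization it concentrates equally at the $\rho$ multiples of $2\pi/\rho$. So on any finite set of integers, $\phi/\phi(0)$ can be made arbitrarily close to the indicator of $\rho\Z$.

Now take the $3k+2$ symbols $a_0,\dots,a_k$, $a_j',a_j''$ for $0\le j<k$, and $o$. We define three partitions of this set.
\begin{itemize}
\item The block $\{a_j,a_j',a_{j+1}\}$ belongs to the first partition for even $j$, and to the second for odd $j$.
\item The block $\{a_j',a_j''\}$ belongs to the other one of these two partitions.
\item The block $\{a_j,a_j''\}$ belongs to the third partition.
\item In each partition, the remaining symbols form one more block.
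\end{itemize}
A vector $\nu$ sums to zero on every block exactly when its total sum is zero and
\[
\nu(a_j')=\nu(a_j),\qquad\nu(a_j'')=-\nu(a_j),\qquad\nu(a_{j+1})=-2\nu(a_j).
\]
Hence the matrix $\Sigma=\sum_S{\bf 1}_S{\bf 1}_S^T$, summed over the blocks, has a one-dimensional null space, spanned by a vector with $\nu(a_0)=1$. Deleting row and column $a_0$ leaves an invertible matrix. The weights of $\Sigma$ at $a_0$ are the remaining entries of $-\nu$, and their $\ell^1$-norm exceeds $2^k$.

Choose distinct primes $\rho_1,\rho_2,\rho_3>3k+2$. By the Chinese remainder theorem, we can assign distinct integers to the symbols so that two of them are congruent modulo $\rho_i$ exactly when they share a block of partition $i$. On these points, the sum of the three normalized kernels approximates $\Sigma$ as closely as we wish. The result follows by continuity of the weights.
\end{proof}

\section{The Relaxed Linear Representer Theorem}

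We return to the setting of \cite{CZZ}. Let $1\le p\le\infty$ and $1/p+1/q=1$. Let $\mathcal B_p$ be $\mathbb C^n$ with the $\ell^p$-norm, or $\ell^2$ if $p=2$. For a scalar kernel $K$ satisfying (A1)--(A3) and an isomorphism $\mathbb A:\mathcal B_p\to\mathcal B_q$, put ${\bf K}=K\mathbb A$. The space $\mathcal B_{\bf K}$ consists of the functions $\sum_z{\bf K}(z,\cdot)c_z$ with finite norm $\sum_z\|c_z\|_p$. Let $\mathcal S^\x$ be its subspace of expansions centered at $\x$.

\begin{Thm}\label{representer}
Let $K$ be a positive combination of $r$ real, symmetric, positive definite admissible kernels, and let ${\bf K}=K\mathbb A$. For any $m$ distinct points $\x$ and any $f\in\mathcal B_{\bf K}$, there is $g\in\mathcal S^\x$ with
\begin{equation}\label{relaxed}
g(\x)=f(\x),\qquad\|g\|_{\mathcal B_{\bf K}}\le\Lambda(m,r)\,\|f\|_{\mathcal B_{\bf K}} .
\end{equation}
Consequently, for every loss $L\ge0$ and every $\lambda>0$ in \eqref{scheme},
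\[
\inf_{g\in\mathcal S^\x}\bigl\{L(g(\x),\y)+\lambda\|g\|_{\mathcal B_{\bf K}}\bigr\}
\le\inf_{f\in\mathcal B_{\bf K}}\bigl\{L(f(\x),\y)+\lambda\Lambda(m,r)\|f\|_{\mathcal B_{\bf K}}\bigr\}.
\]
For the kernels of Proposition \ref{extremal}, the constant in \eqref{relaxed} cannot be lowered for any $m$, $p$, $\mathbb A$, or choice of positive coefficients.
\end{Thm}
\begin{proof}
Write $K=\sum_iC_iK_i$. Conditions (A1) and (A2) are clear. Suppose that $\sum_jc_jK(x_j,\cdot)=0$ for a real sequence $c\in\ell^1$. Then $\sum_{j,k}c_jc_kK(x_j,x_k)=0$, and by positivity the same holds for $K_1$. So $\sum_jc_jK_1(x_j,\cdot)$ has norm zero in the Hilbert space of $K_1$, and $c=0$. Thus $K$ satisfies (A3).

Given $f$, replace each term ${\bf K}(z,\cdot)c_z$ by $\sum_jw_j(z){\bf K}(x_j,\cdot)c_z$, where $w(z)$ is the weight vector of $K$. This preserves the values at $\x$ and multiplies the norm by at most $\beta_m(K)$. For $f={\bf K}(z,\cdot)c$, the resulting function is the only interpolant in $\mathcal S^\x$, and its norm is $\|w(z)\|_1\|c\|_p$. So the best constant in \eqref{relaxed} is $\beta_m(K)$, and Theorem \ref{formula} completes the proof.
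\end{proof}

The framework of \cite{SZH,CZZ} also allows complex kernels. We close by showing that the restriction to real ones cannot be removed.

\begin{Prop}\label{complex}
The Hermitian positive definite kernels $K_1(x,y)=e^{-|x-y|}$ and $K_2(x,y)=e^{i(x^2-y^2)}e^{-|x-y|}$ are admissible on $\R$. The Lebesgue constants of $K_1+K_2$ at pairs of points are unbounded.
\end{Prop}
\begin{proof}
The kernel $K_1$ is admissible \cite{SZH}. Passing to $K_2$ multiplies the weights by unimodular factors and preserves (A1)--(A3). So $K_2$ is admissible too.

Fix $0<\theta<\pi$, and let $x_0=\sqrt{2\pi k+\pi}$, $x_1=\sqrt{2\pi k}$ and $x_2=\sqrt{2\pi k+\theta}$. As $k\to\infty$, the matrix of $K_1+K_2$ on these points tends to $uu^*+vv^*$, where $u=(1,1,1)^T$ and $v=(-1,1,e^{i\theta})^T$. Its block on $x_1,x_2$ is invertible. The values at $x_0$ of the two cardinal functions therefore tend to the solution of
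\[
w_1+w_2=1,\qquad w_1+e^{i\theta}w_2=-1 .
\]
This solution has $|w_2|=2/|1-e^{i\theta}|$, which is unbounded as $\theta\to0$.
\end{proof}

\end{document}
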